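# Exact Correlated Equilibria in Graphical Games: From Neighborhoods to Cliques

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known methods for finding an exact correlated equilibrium of a graphical game with arbitrary local payoffs take time exponential in the degree, even on trees. We study how far this cost can be reduced when payoffs are available through queries. Our first main result is a randomized algorithm that finds an exact equilibrium in expected time polynomial in the payoff length and the number of joint settings of *cliques* of the graph. It is thus polynomial on all graphs of bounded clique number, whatever their degree. Our second main result gives lower bounds for binary actions and payoffs of polynomial length. Every $n$-vertex graph with $c$ cliques and clique number $\omega\ge2$ requires $c^{\Omega(1/\log\omega)}/n$ queries, while $c^{O(1)}$ suffice. The complexity is $c$, up to factors polynomial in $n$, on balanced complete multipartite graphs with at most $\sqrt n$ parts, and it is $n^{\Theta(\log n)}$ on almost all graphs.

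**Keywords:** Correlated Equilibria, Graphical Games, Query Complexity, Cliques

## 1. INTRODUCTION

In a graphical game, each player's payoff is determined by the actions in that player's neighborhood [Kearns et al.(2001)]. Kakade, Kearns, Langford and Ortiz related the correlated equilibria of such games to Markov networks with one potential per neighborhood, and obtained a linear programming algorithm for trees [Kakade et al.(2003)]. Both the network and the program have size exponential in the degree. This is natural if the local payoff matrices are written out. But a player with many neighbors may have a payoff that is easy to evaluate and impossible to tabulate. We ask how much of these matrices must be examined to find one exact equilibrium.

Later work removed the restriction to trees [Papadimitriou and Roughgarden(2008)] [Jiang and Leyton-Brown(2011)]. Those algorithms need exact expected payoffs under product distributions. Even on a star, such an expectation requires reading a whole local matrix, and it is #P-hard to compute if the matrix is given by a circuit. Payoff queries in graphical games have been studied for bounded degree [Fearnley et al.(2013)]. With no graph structure, randomized regret dynamics find approximate equilibria quickly, but exact ones have exponential cost. This was shown for deterministic algorithms in [Babichenko and Barman(2015)], and for randomized algorithms charged for the support of their output in [Hart and Nisan(2013)]. To our knowledge, the graphs between bounded degree and the complete graph have remained unexplored.

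Our first main result replaces neighborhoods by cliques. An exact correlated equilibrium can be found by a randomized algorithm in expected time polynomial in the payoff length and the total size of tables indexed by the cliques of the game graph. For binary actions, this is polynomial in the number of cliques and the payoff length. Trees, planar graphs and all triangle-free graphs therefore admit polynomial time algorithms, with unbounded degree and arbitrary payoff circuits. No expected payoff is computed.

Our second main result limits any further improvement. For binary actions, the number of cliques is the right answer on complete multipartite graphs with equal and sufficiently large parts. On *every* graph with an edge it is right up to a factor $O(\log\omega)$ in the exponent and a factor $n$. These bounds use payoffs of polynomial length. They allow randomization, error, and any representation of the output, including a Markov network.

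We build on several earlier ideas. The outer loop of the algorithm is that of Jiang and Leyton-Brown, and our contribution is its separation step. The operator in Lemma 2 is modeled on the extremal measure for the local lemma [Shearer(1985)], taken on the complement graph. The two lower bound papers above encode payoffs as flows on the hypercube, and Babichenko and Barman keep a single sink inside a large unexplored component. We show how to realize such flows on the cliques of an arbitrary graph using only local payoffs.

## 2. BACKGROUND AND PRELIMINARIES

### 2.1 Graphical Games and Correlated Equilibria

Let $G$ be an undirected graph on the players $V=\{1,\dots,n\}$, with $n\ge2$. Write $\Gamma(i)$ for the set of neighbors of $i$, and $N(i)=\Gamma(i)\cup\{i\}$. Player $i$ has $k_i\ge2$ actions and a payoff $M_i(a)$ that depends on the joint action $a$ only through $N(i)$. Payoffs are integers of absolute value less than $2^L$. We write $a[K:s]$ for $a$ with the actions of the players in $K$ overwritten by $s$.

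**DEFINITION 1.** *A distribution $P$ over joint actions is a* correlated equilibrium (CE) *if, for each player $i$ and actions $s,t$ of $i$,*
$$\mathbf E_{a\sim P}\big[\mathbf 1\{a_i=s\}\,(M_i(a[i:t])-M_i(a))\big]\le0 .$$

### 2.2 Cliques and Payoff Queries

Cliques need not be maximal, and the empty set is a clique. Let $c$ be the number of cliques, $c_j$ the number of size $j$, and $\omega$ the largest size. For a clique $K$, let $\Gamma(K)$ be the set of vertices adjacent to every vertex of $K$, with $\Gamma(\emptyset)=V$.

A *clique setting* $(K,s)$ is a clique together with an action for each of its members. The number of clique settings is
$$T=\sum_K\prod_{i\in K}k_i .$$
Note that $T\ge\sum_ik_i$ and $T\ge\sum_K2^{|K|}$. For binary actions, $T\le2^\omega c\le c^2$.

An algorithm knows $G$, the action sets and $L$. A *query* names a player $i$ and a joint action $a$, and returns $M_i(a)$.

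**DEFINITION 2.** *$Q(G)$ is the least $q$ such that some randomized algorithm, using at most $q$ queries, outputs a CE with probability at least $2/3$ on every binary action game with graph $G$ and $L=11n^{11}$. Running time and the form of the output are unrestricted.*

The particular polynomial for $L$ is chosen only to accommodate Section 4.

## 3. CLIQUES AND CORRELATED EQUILIBRIA: ALGORITHMS

We begin by recalling the reduction from finding a CE to finding a single joint action. Given nonnegative numbers $y_i(s,t)$, define
$$f_y(a)=\sum_i\sum_t y_i(a_i,t)\,\big(M_i(a[i:t])-M_i(a)\big).$$

**LEMMA 1.** [Jiang and Leyton-Brown(2011)] *Suppose a subroutine returns, for any rational $y\ge0$, a joint action $a$ with $f_y(a)\le0$. Then a rational CE with support at most $1+\sum_ik_i(k_i-1)$ can be computed deterministically from this subroutine and payoff queries. The number of calls, their lengths, and the remaining work are polynomial in $\sum_ik_i$ and $L$.*

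This is Algorithm 2 and Theorem 4.5 in the arXiv version of their paper, where expected payoffs are used only to implement the subroutine. We implement it with queries.

### 3.1 Balanced Functions

Fix a product distribution $p=\prod_ip_i$. Let $E_i$ be the operator that averages a function over $a_i\sim p_i$, and let $E_J=\prod_{i\in J}E_i$.

**DEFINITION 3.** *A function $f$ is* balanced *if $f=\sum_if_i$, where $f_i$ depends only on $N(i)$ and $E_if_i=0$.*

As in [Hart and Schmeidler(1989)], take $p_i$ to be a stationary distribution of the continuous-time Markov chain with rates $y_i(s,t)$. A rational one can be found in polynomial time. It satisfies
$$\sum_sp_i(s)y_i(s,t)=p_i(t)\sum_sy_i(t,s)\quad\text{for all }t,$$
so the $i$th term of $f_y$ averages to zero. Hence $f_y$ is balanced. From now on we discard actions of probability zero, and keep the original $T$ as an upper bound on the number of clique settings.

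A balanced function has mean zero, so it has a nonpositive value. Sampling might miss that value, since rare large values can offset common small ones. The next lemma gives a constraint that holds at every point. Define
$$\mathcal D=\sum_K\prod_{i\in K}(E_i-I),$$
where $K$ ranges over cliques and $I$ is the identity.

**LEMMA 2.** *For every function $g$, $\mathbf E_p[\mathcal Dg]=\mathbf E_p[g]$. If $f$ is balanced, then $\mathcal Df=0$.*

PROOF. Each nonempty $K$ contributes a term of mean zero, which gives the first claim. For the second, consider one $f_i$. The operators commute, and $(E_v-I)f_i=0$ for $v\notin N(i)$. So only cliques inside $N(i)$ contribute. These come in pairs $K$ and $K\cup\{i\}$ with $K\subseteq\Gamma(i)$. Each pair cancels, because $(E_i-I)f_i=-f_i$. □

To allow for very unlikely actions, we measure values against the weight
$$\Phi(a)=\sum_K\frac1{p(a_K)}\ \ge 1,\qquad\text{where }p(a_K)=\prod_{i\in K}p_i(a_i).$$
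Call $r[K:s][K':s']$ a *variant* of $r$ when $(K,s)$ and $(K',s')$ are clique settings. A joint action has at most $T^2$ variants.

**LEMMA 3.** *Let $F$ be balanced and $C\ge1$. Call $a$* exceptional *if $F(a)<1$ or $F(a)>C\Phi(a)$. Then $r\sim p$ has an exceptional variant with probability at least $1/(CT^3)$.*

PROOF. Let $g$ equal $1$ at exceptional points and $F$ elsewhere, so that $1\le g\le C\Phi$. Let $B$ be the set of $a$ such that $a[K:s]$ is exceptional for some clique setting. The value $\mathcal Dg(a)$ involves $g$ only at the points $a[K:s]$. Therefore $\mathcal Dg=\mathcal DF=0$ outside $B$.

For cliques $J$ and $K$,
$$E_J\frac1{p(a_K)}\le\frac{\prod_{i\in J\cap K}k_i}{p(a_{K\setminus J})}\le\frac T{p(a_K)},$$
so $E_J\Phi\le T\Phi$. Expanding $\mathcal D$ gives at most $T$ terms of the form $\pm E_J$. Hence $|\mathcal Dg|\le CT^2\Phi$ everywhere. By Lemma 2,
$$1\le\mathbf E_p[\mathcal Dg]\le CT^2\,\mathbf E_p[\Phi\mathbf 1_B]=CT^2\sum_{(K,s)}\Pr_{r\sim p}\big[r[K:s]\in B\big].$$
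One of the probabilities in the sum is at least $1/(CT^3)$. □

### 3.2 Finding a Nonpositive Value

Lemma 3 finds a value outside a range, but that value might merely be small and positive. To rule this out, we build a new balanced function that includes a prescribed value $f(z)$ as one of its terms.

**DEFINITION 4.** *For joint actions $z,r$ and a clique setting $(K,s)$, the* hybrid *$H_{K,s}(z,r)$ agrees with $s$ on $K$, with $z$ on $\Gamma(K)$, and with $r$ elsewhere.*

In particular, the hybrid for the empty clique is $z$.

**LEMMA 4.** *Let $f$ be balanced and fix $z$. Then*
$$F_z(r)=\sum_{(K,s):\ s_i\ne z_i\ \forall i\in K}\frac{p(s)}{p(z_K)}\,f\big(H_{K,s}(z,r)\big)$$
*is a balanced function of $r$. Moreover, every clique setting satisfies*
$$\frac{p(s)}{p(z_K)}\,\Phi\big(H_{K,s}(z,r)\big)\le T\,\Phi(z)\,\Phi(r).\tag{1}$$

PROOF. Consider the contribution of $f_i$. If $i\notin K\cup\Gamma(K)$, player $i$ plays $r_i$ in the hybrid. The corresponding term depends on $r$ only through $N(i)$ and averages to zero over $r_i$.

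We claim that the other terms cancel. Group each term $(K,s)$ having $K\subseteq\Gamma(i)$ with its extensions to $K\cup\{i\}$ by the actions $t\ne z_i$. These groups partition the remaining terms. Since $\Gamma(K\cup\{i\})=\Gamma(K)\cap\Gamma(i)$, all hybrids in a group agree on $\Gamma(i)$. Within the group, player $i$ plays each action $t$, including $z_i$, exactly once, with coefficient
$$\frac{p(s)}{p(z_K)}\cdot\frac{p_i(t)}{p_i(z_i)} .$$
The group therefore sums to a multiple of $E_if_i=0$.

For (1), split each clique into its part in $K$, its part in $\Gamma(K)$, and the remainder. With sums ranging over cliques $J$, this gives
$$\Phi\big(H_{K,s}(z,r)\big)\le\Big(\sum_{J\subseteq K}\frac1{p(s_J)}\Big)\Big(\sum_{J\subseteq\Gamma(K)}\frac1{p(z_J)}\Big)\Phi(r).$$
The first factor times $p(s)$ is at most $2^{|K|}\le T$. The second factor divided by $p(z_K)$ is at most $\Phi(z)$, because the sets $K\cup J$ are distinct cliques. □

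Define the *score* of $a$ to be $\sigma(a)=f(a)/\Phi(a)$. Our subroutine starts from an arbitrary $z$ and repeats the following round.

1. Draw $r\sim p$. Evaluate $f$ at every hybrid $H_{K,s}(z,r')$, for every variant $r'$ of $r$.
2. If one of these hybrids has $f\le0$, return it.
3. Otherwise, if one has score greater than $2\sigma(z)$, make it the new $z$.

**THEOREM 5.** *(Clique Algorithm) There is a randomized algorithm that, given query access to any graphical game, always outputs an exact CE with support at most $1+\sum_ik_i(k_i-1)$. Its expected running time is polynomial in $T$ and $L$. In particular, $Q(G)\le c^{O(1)}$.*

PROOF. By Lemma 1 it suffices to analyze the subroutine on $f=f_y$. If $f(z)\le0$ it stops at once, so assume $f(z)>0$.

Suppose all hybrids of $z$ and some $r'$ have scores in $(0,2\sigma(z)]$. Then all terms of $F_z(r')$ are positive, and one of them is $f(z)$. Together with (1), this gives
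$$f(z)\le F_z(r')\le T\cdot2\sigma(z)\cdot T\Phi(z)\Phi(r')=2T^2f(z)\Phi(r').$$
Thus $r'$ is not exceptional for the balanced function $F_z/f(z)$ with $C=2T^2$. By Lemma 3, each round stops or doubles the score with probability at least $1/(2T^5)$.

A positive value of $f$ is at least the reciprocal of a common denominator of $y$, and at most $2^{L+1}\|y\|_1$. Also $1\le\Phi\le T/\min_ap(a)$. The logarithms of these bounds are polynomially bounded, so the score can double only polynomially many times.

A round evaluates $f$ at no more than $T^3$ points. Cliques can be listed by adding one vertex at a time, and $p$ can be sampled exactly in expected polynomial time. This proves the time bound. The last claim follows from $n\le T\le c^2$ and Markov's inequality. □

With at most $k$ actions per player we have $T\le(nk+1)^\omega$, so the algorithm is polynomial whenever $\omega$ is bounded. When a good coloring is available there is a simpler method, which will supply a matching upper bound in Section 4.

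**THEOREM 6.** *(Coloring Algorithm) Given a proper coloring of $G$ with class sizes $n_1,\dots,n_j$, an exact CE of a binary action game can be found deterministically in time $\prod_l(n_l+1)\cdot\mathrm{poly}(n,L)$.*

PROOF. Draw independent uniform variables $U_1,\dots,U_j\in[0,1)$, and let player $i$ in class $l$ play $1$ when $U_l<p_i(1)$. Each $a_i$ has law $p_i$ and is independent of the joint action of $\Gamma(i)$. So $f_y$ has mean zero under this distribution. Its support has at most $\prod_l(n_l+1)$ points, and searching them implements the subroutine of Lemma 1. □

## 4. CLIQUES AND CORRELATED EQUILIBRIA: LOWER BOUNDS

We now show that a dependence on the cliques is unavoidable. Actions are binary throughout this section, and we identify a joint action with the set $X$ of players who play $1$.

### 4.1 Flows and Games

Give each player an integer weight $w_i\in\{1,\dots,n^9\}$. Let $h(X)$ be the largest total weight of a clique inside $X$, and let $\mathrm{Top}(X)$ be the family of cliques inside $X$ that attain it.

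The *clique diagram* has a node for each clique $K$, and an arc $(K,i)$ from $K$ to $K\cup\{i\}$ for each $i\in\Gamma(K)$. Ignoring directions, it is connected, with $c$ nodes and at most $nc$ arcs. A *flow* $\phi$ assigns an integer of either sign to each arc. It *drains to* $A$ if the net inflow is $c-1$ at $A$ and $-1$ at every other node. It is *small* if $|\phi|\le202nc^3$ on every arc.

**DEFINITION 5.** *Let $\Lambda=2^{6n+9}$. In the* game of $\phi$, *player $i$ receives $0$ for playing $0$, and for playing $1$ receives*
$$g_i(X)=\Lambda^{w_i+h(X\cap\Gamma(i))}\sum_{K\in\mathrm{Top}(X\cap\Gamma(i))}\phi(K,i).$$

This is a graphical game on $G$. If $\phi$ is small, its payoffs have absolute value at most $\Lambda^{n^{10}+1}$, so it meets the length restriction in Definition 2. The following lemma shows that an algorithm cannot ignore the arcs into the sink.

**LEMMA 7.** *Let $\phi$ drain to $A$, let $i\in A$, and obtain $\phi'$ from $\phi$ by subtracting $c$ on the arc $(A\setminus\{i\},i)$. If both flows are small, their games have no CE in common.*

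PROOF. Suppose $P$ is a CE of both. Define
$$\mu(K)=\frac{\mathbf E_P[\Lambda^{h(X)}\mathbf 1\{K\in\mathrm{Top}(X)\}]}{\mathbf E_P[\Lambda^{h(X)}]},\qquad\delta=\frac{202nc^4}{\Lambda}.$$
Then $\sum_K\mu(K)\ge1$, and $2n\delta<1$ because $n,c\le2^n$.

We claim that for any small flow, any player $v$ and any $X$,
$$\Big|\mathbf 1\{v\in X\}g_v(X)-\Lambda^{h(X)}\sum_{K\subseteq\Gamma(v)}\phi(K,v)\mathbf 1\{K\cup\{v\}\in\mathrm{Top}(X)\}\Big|\le\delta\Lambda^{h(X)},\tag{2}$$
$$\Big|\Lambda^{-w_v}\mathbf 1\{v\notin X\}g_v(X)-\Lambda^{h(X)}\sum_{K\subseteq\Gamma(v)}\phi(K,v)\mathbf 1\{K\in\mathrm{Top}(X)\}\Big|\le\delta\Lambda^{h(X)}.\tag{3}$$

In (2), both terms vanish if $v\notin X$. If $v\in X$, then $w_v+h(X\cap\Gamma(v))\le h(X)$. When equality holds, the two terms coincide. Otherwise the second is zero and the first has absolute value at most $202nc^4\Lambda^{h(X)-1}$.

In (3), both terms vanish if $v\in X$, since any clique in $X\cap\Gamma(v)$ can then be extended by $v$. If $v\notin X$, the preceding argument applies to the inequality $h(X\cap\Gamma(v))\le h(X)$.

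The CE conditions are $\mathbf E_P[\mathbf 1\{v\in X\}g_v]\ge0$ and $\mathbf E_P[\mathbf 1\{v\notin X\}g_v]\le0$. By (2) and (3), the $2n$ quantities
$$R_v^+(\phi)=\sum_{K\subseteq\Gamma(v)}\phi(K,v)\mu(K\cup\{v\}),\qquad R_v^-(\phi)=-\sum_{K\subseteq\Gamma(v)}\phi(K,v)\mu(K)$$
are all at least $-\delta$, and the same holds for $\phi'$.

For $\phi$, the sum of these quantities is the $\mu$-weighted sum of the net inflows. This equals $c\mu(A)-\sum_K\mu(K)\le c\mu(A)-1$. Consequently
$$R_i^+(\phi')=R_i^+(\phi)-c\mu(A)\le-1+(2n-1)\delta<-\delta,$$
a contradiction. □

### 4.2 Hiding the Sink

The flow across a cut reveals which side contains the sink, so the sink must be hidden in a part of the diagram that is hard to cut. For a family $\mathcal A$ of cliques of size $j\ge1$, let its *shadow* $\partial\mathcal A$ consist of all their subsets of size $j-1$.

**DEFINITION 6.** *A nonempty family $\mathcal A$ of $j$-cliques is* cohesive *if every nonempty $\mathcal B\subseteq\mathcal A$ satisfies*
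$$\frac{|\partial\mathcal B|}{|\partial\mathcal A|}\ge\Big(\frac{|\mathcal B|}{|\mathcal A|}\Big)^{1-1/n}.$$

**LEMMA 8.** *Suppose $\mathcal A$ is cohesive and the weights satisfy $|\mathrm{Top}(X)\cap\mathcal A|\le\beta|\mathcal A|$ for all $X$. Then $Q(G)\ge1/(200n\beta)$.*

PROOF. Consider an algorithm making $q\le1/(200n\beta)$ queries, and fix its coins. Say that the query $(i,X)$ *exposes* the arcs $(K,i)$ with $K\in\mathrm{Top}(X\cap\Gamma(i))$. The *history* records the flow on all exposed arcs, and so determines all answers.

A member of $\mathcal A$ is *touched* once an arc into it is exposed. The heads of the arcs exposed by $(i,X)$ form the family $\mathrm{Top}((X\cap\Gamma(i))\cup\{i\})$. Hence at most a fraction $1/(200n)$ of $\mathcal A$ is ever touched.

Join two untouched members when they share $j-1$ vertices. The resulting components have disjoint shadows, so their sizes $\alpha_l|\mathcal A|$ satisfy $\sum_l\alpha_l^{1-1/n}\le1$. Before any query, this forces a single component. At every later time some $\alpha_l$ is at least $0.99$, for otherwise
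$$\sum_l\alpha_l^{1-1/n}\ge0.99^{-1/n}\Big(1-\frac1{200n}\Big)\ge\Big(1+\frac1{100n}\Big)\Big(1-\frac1{200n}\Big)>1 .$$
Let $\mathcal C_t$ be this large component after $t$ queries. Then $\mathcal A=\mathcal C_0\supseteq\mathcal C_1\supseteq\dots\supseteq\mathcal C_q$.

We now choose a random flow. Pick $A$ uniformly from $\mathcal A$ and fix a spanning tree of the diagram. Give each arc $e$ outside the tree an independent integer $\xi_e$, with probability proportional to $2^{-|\xi_e|/c^2}$. There is a unique completion to a flow $\phi$ that drains to $A$. Run the algorithm on the game of $\phi$, stopping after $q$ queries even if $\phi$ is not small.

Condition on the history of the first $t-1$ queries. This determines the next query, and hence both $\mathcal C_{t-1}$ and $\mathcal C_t$. Any $A_1,A_2\in\mathcal C_{t-1}$ are joined by a path of fewer than $c$ unexposed arcs, ignoring directions. Sending $c$ units along this path is a bijection from flows draining to $A_1$ to flows draining to $A_2$. It preserves the history and changes $\|\xi\|_1$ by at most $c^2$. So the conditional probabilities of $A=A_1$ and $A=A_2$ are within a factor $2$, and each is at most $2/(0.99|\mathcal A|)$. Summing over $t$,
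$$\Pr[A\notin\mathcal C_q]\le\frac2{0.99|\mathcal A|}\sum_t\mathbf E|\mathcal C_{t-1}\setminus\mathcal C_t|<0.03 .$$

Let $\phi'$ be as in Lemma 7, with $i=\min A$. Since $\mathbf E|\xi_e|\le2c^2$, we have $\|\xi\|_1\le200nc^3$ with probability at least $0.99$. A tree arc carries at most $c+\|\xi\|_1$ in absolute value, so in that event both $\phi$ and $\phi'$ are small.

Thus, with probability at least $0.96$, both flows are small and the one arc on which they differ is never exposed. The algorithm then gives the same output on both games, and by Lemma 7 it errs on at least one. This remains true on averaging over the coins. For an algorithm meeting Definition 2, such an event has probability at most $1/3+1/3$, a contradiction. □

Our first application is tight up to factors polynomial in $n$.

**THEOREM 9.** *(Multipartite Graphs) If $G$ contains a complete $j$-partite subgraph with parts of size $m$, where $j\ge2$, then $Q(G)\ge m^j/(200n)$. If $G$ equals this graph and $m\ge j$, then*
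$$\frac c{200en}\le Q(G)\le c\cdot n^{O(1)}.$$

PROOF. Let $\mathcal A$ consist of the $m^j$ cliques with one vertex in each part, so that $|\partial\mathcal A|=jm^{j-1}$. The shadow of $\mathcal B\subseteq\mathcal A$ is the disjoint union of the $j$ projections of $\mathcal B$ that omit one part. By the inequality of [Loomis and Whitney(1949)], the product of their sizes is at least $|\mathcal B|^{j-1}$. Their sum is therefore at least $j|\mathcal B|^{1-1/j}$. As $j\le n$, the family $\mathcal A$ is cohesive.

Take $w_i=i$. If $X$ contains two distinct members of $\mathcal A$, choosing the heavier of their vertices in each part gives a clique in $X$ that is strictly heavier than one of them. So $|\mathrm{Top}(X)\cap\mathcal A|\le1$, and Lemma 8 applies with $\beta=m^{-j}$. For the last claim, note that $c=(m+1)^j\le em^j$ and use Theorem 6. □

In a general graph, weights of polynomial size may leave ties. The next lemma, proved in the appendix, shows that ties can be kept rare.

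**LEMMA 10.** *For every graph $G$ and every $2\le j\le\omega$, there are weights in $\{1,\dots,n^9\}$ and a cohesive family $\mathcal A$ of $j$-cliques such that, for all $X$,*
$$|\mathrm{Top}(X)\cap\mathcal A|\le\Big(\frac{6j^4c_{j-1}\ln n}{c_j}\Big)^{\lfloor j/2\rfloor}|\mathcal A| .$$

**THEOREM 11.** *(Clique Lower Bound) There is an absolute constant $\kappa>0$ such that every graph with at least one edge satisfies*
$$Q(G)\ge\frac{c^{\kappa/\ln\omega}}n .$$
*Furthermore, a uniformly random graph on $n$ vertices has $Q(G)=n^{\Theta(\log n)}$ with probability tending to $1$.*

PROOF. Put $W=200nQ(G)$. Lemmas 8 and 10 give
$$W\ge\Big(\frac{c_j}{6j^4c_{j-1}\ln n}\Big)^{\lfloor j/2\rfloor}\qquad(2\le j\le\omega).\tag{4}$$
Since $\lfloor j/2\rfloor\ge j/3$, it follows that $c_j/c_{j-1}\le6\omega^4(\ln n)W^{3/j}$. Multiplying these inequalities, starting from $c_1=n$, yields
$$c\le(\omega+1)\,n\,(6\omega^4\ln n)^\omega\,W^{3\ln\omega}\le n^2\omega^{O(\omega)}W^{3\ln\omega},$$
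where we used $(\ln n)^\omega\le\omega!\,n$.

Theorem 9 with $m=2$, applied inside a largest clique, gives $W\ge2^{\lfloor\omega/2\rfloor}$ (this is trivial for $\omega\le3$). Also $W\ge n$. Hence $c\le W^{O(\ln\omega)}$. Finally $W\le(nQ(G))^9$, which proves the first claim.

For a random graph take $j=\lfloor\frac12\log_2n\rfloor$. By a Chernoff bound and a union bound, with probability tending to $1$ every set of $j-1$ vertices has at least $\sqrt n/2$ common neighbors. Then $c_j/c_{j-1}\ge\sqrt n/(2j)$, and (4) gives $Q(G)\ge n^{\Omega(\log n)}$. Another union bound gives $\omega\le3\log_2n$ with probability tending to $1$. In that case $c\le n^{O(\log n)}$, and Theorem 5 supplies the upper bound. □

## 5. DISCUSSION AND EXTENSIONS

The tree algorithm of [Kakade et al.(2003)] both finds a CE and optimizes a linear objective. Our results separate these tasks. Finding one CE of a binary action tree game takes deterministic polynomial time at any degree, by Theorem 6. Its support has at most $2n+1$ points, so their Lemma 6 converts it to a local Markov network whose potentials have at most $2n+1$ nonzero entries each.

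For optimization, however, their exponential dependence on the degree is necessary. On a star with $d$ leaves, pay the center $1$ at one hidden setting of the leaves, regardless of its own action, and let all other payoffs be $0$. Every distribution is a CE. Maximizing total payoff means locating the hidden setting, which takes $\Omega(2^d)$ queries.

Two questions remain. We have not closed the factor $O(\log\omega)$ between the exponents in Theorems 5 and 11 for general graphs. We also do not know whether Theorem 5 can be made deterministic, even for triangle-free graphs.

## 7. APPENDIX

**Proof of Lemma 10:** We choose a family in which no vertex is likely, given any set of other vertices. We then choose weights so that, among tied cliques, some vertex always makes another likely. Together these properties force tied cliques to be a small part of the family.

*Step 1: The family.* Let $\mathcal A$ minimize $|\partial\mathcal A|/|\mathcal A|^{1-1/n}$ over nonempty families of $j$-cliques. It is cohesive by construction. Put $\rho=|\mathcal A|/|\partial\mathcal A|$. Comparing with the family of all $j$-cliques gives
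$$\rho\ge\frac{c_j^{1-1/n}}{c_{j-1}}\ge\frac{c_j}{2c_{j-1}}.$$

Every $J\in\partial\mathcal A$ lies in at least $\rho$ members. This is clear if it lies in all of them. If it lies in $b<|\mathcal A|$ members, delete these and apply cohesiveness to get $1-1/|\partial\mathcal A|\ge1-b/|\mathcal A|$, that is, $b\ge\rho$.

Let $d(S)$ count the members containing $S$. For $v\notin S$, deleting $v$ from the members containing $S\cup\{v\}$ gives distinct shadow sets containing $S$. Each lies in at least $\rho$ members, and each member contains $j$ shadow sets. Hence
$$d(S\cup\{v\})\le(j/\rho)\,d(S).\tag{5}$$

*Step 2: The weights.* We use a variant of the isolation lemma [Mulmuley et al.(1987)]. Identify sets with their indicator vectors. We claim that, for some weights, $\mathrm{Top}(X)$ has affine dimension at most $|X|/4$ for every $X$.

Draw the weights independently and uniformly. Fix a nonempty $X$ and put $D=\lfloor|X|/4\rfloor+1$. If the dimension is at least $D$, then $\mathrm{Top}(X)$ has a full-dimensional projection onto some set $Z\subseteq X$ of $D$ coordinates.

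Fix $Z$ and the weights outside $Z$. Let $w\ne w'$ be two completions of these weights, with heaviest cliques $K$ and $K'$ in $X$. Adding the two optimality inequalities gives
$$\langle w_Z-w'_Z,\ \mathbf 1_{K\cap Z}-\mathbf 1_{K'\cap Z}\rangle\ge0 .$$
Thus the convex hulls of the two projected families have disjoint interiors. A full-dimensional hull of vertices of $[0,1]^D$ has volume at least $1/D!$. So at most $D!$ completions give a full-dimensional projection.

The probability that $X$ violates the claim is therefore at most
$$\binom{|X|}D\,D!\,n^{-9D}\le n^{-8D}\le n^{-2|X|}.$$
The sum over nonempty $X$ is $(1+n^{-2})^n-1<1$. Fix weights that satisfy the claim.

*Step 3: A frequent pair.* Let $\mathcal F\subseteq\mathrm{Top}(X)$ be a nonempty family of $j$-cliques, all containing a set $S$ with $|S|\le j-2$. Let $Y$ be their union and $U=Y\setminus S$. Let $e(u)$ and $e(u,v)$ count the members of $\mathcal F$ containing the indicated vertices. We claim that some distinct $u,v\in U$ satisfy
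$$e(u,v)\ge e(u)/(2j).\tag{6}$$

Suppose not. Every member containing $u\in U$ contains another vertex of $U$, so $|U|>2j$. Form the incidence matrix of $\mathcal F$ against $U$, scale its columns to unit length, and let $C$ be their Gram matrix. Its diagonal entries are $1$, and for each $v$,
$$\sum_{u\ne v}C_{uv}^2=\sum_{u\ne v}\frac{e(u,v)}{e(u)}\cdot\frac{e(u,v)}{e(v)}\le\frac1{2j}\cdot j=\frac12 .$$
The Cauchy–Schwarz inequality, applied to the eigenvalues, gives
$$\operatorname{rank}C\ge\frac{(\operatorname{tr}C)^2}{\operatorname{tr}(C^2)}\ge\frac{2|U|}3 .$$
On the other hand $\mathcal F\subseteq\mathrm{Top}(Y)$, so Step 2 gives $\operatorname{rank}C\le(|U|+j)/4+1$. Hence $5|U|\le3j+12$. This contradicts $|U|>2j$ and $j\ge2$.

*Step 4: Counting.* Put $\lambda=3j^4(\ln n)/\rho$. We prove the following by induction on $t$. If all members of $\mathcal F\subseteq\mathrm{Top}(X)\cap\mathcal A$ contain $S$, and $|S|\le j-2t$, then $|\mathcal F|\le\lambda^td(S)$.

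The case $t=0$ is immediate. For $t\ge1$, repeatedly choose a pair $(u,v)$ satisfying (6) for the current family and remove the members containing both, until none remain. Each time $u$ is the first vertex of the pair, $e(u)$ is multiplied by at most $1-1/(2j)$. Initially $e(u)\le n^j$, so $u$ plays this role at most $1+2j^2\ln n\le3j^2\ln n$ times.

By induction and (5), the number of members removed for $(u,v)$ is at most
$$\lambda^{t-1}d(S\cup\{u,v\})\le\lambda^{t-1}(j/\rho)\,d(S\cup\{u\}).$$
Since $\sum_{u\notin S}d(S\cup\{u\})\le j\,d(S)$, we obtain
$$|\mathcal F|\le\lambda^{t-1}\cdot\frac j\rho\cdot3j^2\ln n\cdot j\,d(S)=\lambda^td(S).$$
Taking $S=\emptyset$ and $t=\lfloor j/2\rfloor$, and using the bound on $\rho$ from Step 1, proves the lemma. □
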